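\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\bm{I}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
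\newcommand{\VAR}{\mathtt{VAR}}
\newcommand{\MVM}{\mathtt{MVM}}

\title{Lower Bounds on the Number of Variance Computations\\ for Expectation Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Gaussian variance computations it takes to find an expectation
propagation (EP) fixed point to accuracy $\eps$, if $N$ cheap matrix-vector
multiplications may be spent in between. We answer this up to constant factors
for a class of well-conditioned linear models with Laplace prior, accessed
through finite precision black boxes. For any $N$, deterministic algorithms
need $\Omega(\log(1/\eps))$ variance computations in sufficiently high
dimension. In the worst case, the decoupling technique of Seeger and Nickisch
therefore saves at most a constant factor over parallel EP. For randomized
algorithms, the order is $\log(1/\eps)/\log N$, provided that $N$ is at least
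the number of bits of precision, at least polylogarithmic in the dimension and
$1/\eps$, and at most a small power of the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational inference in large linear models rests on two Gaussian computations
of very different cost. Posterior means are obtained by solving a linear system,
which takes a modest number of matrix-vector multiplications (MVMs). Posterior
variances form the diagonal of an inverse matrix, and computing them accurately
usually takes a factorization. Seeger and Nickisch \cite{SN11} designed their
fast solver for expectation propagation (EP) \cite{Minka01,OW05} around this
gap. It freezes the variances, makes what progress it can by MVMs, and only then
computes variances again. It is natural to expect that a better inner loop would
remove still more of the expensive calls.

In this paper, we show how far this strategy can go. We allow an algorithm $k$
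variance computations and $N$ MVMs, interleaved in any way, and charge nothing
for other work. Answers are accurate to a finite number of bits. If the
dimension is large enough, the best worst-case error of a deterministic
algorithm is $2^{-\Theta(k)}$, whatever the value of $N$. Parallel EP attains
this order with no inner loop at all. Randomized algorithms can do better, but
each variance computation still gains only a polynomial factor in $N$. Under the
conditions of Corollary~\ref{cor:main}, they need and can make do with about
$\log(1/\eps)/\log N$ variance computations. We know of no earlier lower bound
for EP in which both primitives are available.

The models of \cite{SN11} have latent variables $\vu\in\R^n$, a likelihood
$N(\bm{y}|\bm{X}\vu,\sigma^2\Id)$, and non-Gaussian potentials on the
coordinates of $\bm{B}\vu$. Lower bounds are strongest when they hold for easy
instances, so we take $\bm{B}=\Id$, $\bm{y}=\bm{0}$, Laplace potentials, and a
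well-conditioned design:
\begin{equation}\label{eq:post}
  P(\vu|\bm{y})\propto e^{-\frac12\vu^T\mK\vu}\prod\nolimits_{j=1}^n e^{-|u_j|},
  \qquad
  \mK=\sigma^{-2}\bm{X}^T\bm{X}\in\cK_n:=\{\mK:\Id\preceq\mK\preceq2\Id\}.
\end{equation}
Our lower bounds carry over to any model class containing (\ref{eq:post}). The
upper bounds are proved for (\ref{eq:post}) only.

Section~\ref{sec:ep} works out EP for these models, and Section~\ref{sec:model}
defines the cost model and relates it to earlier work. The results are stated
and explained in Section~\ref{sec:main} and discussed in
Section~\ref{sec:discuss}. The Appendix contains the proofs. All constants,
including those hidden in $O(\cdot)$, are absolute. We write $\|\cdot\|$ for the
Euclidean and spectral norms, and $\sigma_i(\cdot)$ for the $i$-th largest
singular value.

\section{Expectation Propagation}\label{sec:ep}

EP replaces the potential at each {\em site} $j$ by
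$e^{b_ju_j-\frac12\pi_ju_j^2}$, where $\pi_j\ge0$. The result is a Gaussian
with inverse covariance $\mA(\vpi):=\mK+\diag\vpi$, mean
$\bm{\mu}=\mA^{-1}\bm{b}$, and variances $\vz(\vpi):=\diag\mA(\vpi)^{-1}$. The
{\em tilted marginal} at site $j$ is proportional to
$e^{\lambda_ju-\frac12c_ju^2-|u|}$, where
\[
  c_j=c_j(\vpi):=1/z_j-\pi_j,\qquad
  \lambda_j:=\mu_j/z_j-b_j=c_j\mu_j-(\mK\bm{\mu})_j .
\]
At a fixed point, it has mean $\mu_j$ and variance $z_j$ for every $j$.

For (\ref{eq:post}), the means vanish at any fixed point. Indeed, integration by
parts under the tilted marginal gives $(\mK\bm{\mu})_j=-\Ex[\sgn u]$. Both
$\Ex[\sgn u]$ and $\mu_j=\Ex[u]$ have the sign of $\lambda_j$, so
$\bm{\mu}^T\mK\bm{\mu}\le0$ and $\bm{\mu}=\bm{b}=\bm{0}$. Let $v(c)$ and
$\kappa(c)$ be the variance and kurtosis of the density proportional to
$e^{-\frac12cu^2-|u|}$. The remaining condition is
\[
  \vpi=F(\vpi),\qquad F(\vpi)_j:=f(c_j(\vpi)),\qquad f(c):=1/v(c)-c .
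\]
Differentiation gives $f'=(\kappa-3)/2$. The density is a nondegenerate scale
mixture of centred Gaussians with variances below $1/c$, so $f>0$ and
$\kappa>3$. Even log-concave densities have kurtosis at most $6$ \cite{KPB61}.
Hence $0<f'\le3/2$, and $f'$ is bounded away from zero on $[1,2]$.

Let $\bm{k}_j$ be column $j$ of $\mK$ without its diagonal entry, and let
$\mA_{-j}$ be $\mA$ without row and column $j$. Then
$c_j=K_{jj}-\bm{k}_j^T\mA_{-j}^{-1}\bm{k}_j$. This is a Schur complement of a
matrix $\succeq\Id$, so
\begin{equation}\label{eq:cav}
  1\le c_j\le K_{jj}\le2,\qquad
  \sum\nolimits_l|\partial c_j/\partial\pi_l|=\|\mA_{-j}^{-1}\bm{k}_j\|^2
  \le\|\mK-\tfrac32\Id\|^2\le\tfrac14 .
\end{equation}
Thus $F$ maps into the box $\cB:=[f(1),f(2)]^n$, whose side is at most $3/2$,
and contracts $\|\cdot\|_\infty$ by the factor $3/8$. There is a unique fixed
point $\vpi^*=\vpi^*(\mK)$.

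Define the Lipschitz function $\zeta(\pi):=1/(\pi+f^{-1}(\pi))$ on
$[f(1),f(2)]$. The fixed point condition reads $z_j(\vpi^*)=\zeta(\pi_j^*)$,
and
\begin{equation}\label{eq:resid}
  \max\nolimits_j|z_j(\vpi)-\zeta(\pi_j)|=\Theta(\|\vpi-\vpi^*\|_\infty),
  \qquad\vpi\in\cB .
\end{equation}
The upper bound in (\ref{eq:resid}) follows from
$\|\mA(\vpi)^{-1}-\mA(\vpi')^{-1}\|\le\|\vpi-\vpi'\|_\infty$. For the lower
bound, the left side controls $|c_j-f^{-1}(\pi_j)|$, hence
$\|F(\vpi)-\vpi\|_\infty\ge\frac58\|\vpi-\vpi^*\|_\infty$.

Two known algorithms are now easy to describe. {\em Parallel EP} \cite{Gerven10}
iterates $\vpi\leftarrow F(\vpi)$. The method of \cite{SN11} combines the double
loop of \cite{OW05} with the decoupling of \cite{WN08,NS09}. Its main move, the
{\em optimistic step}, matches moments while the variances are held fixed. At
zero means, this is $\pi_j\leftarrow\zeta^{-1}(z_j(\vpi))$. Since $1/z_j$ is
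$\frac54$-Lipschitz and $1/\zeta$ has slope at least $\frac53$, the optimistic
step contracts $\cB$ by the factor $3/4$. Both iterations reach accuracy $\eps$
after $O(\log(1/\eps))$ variance computations.

Our hard instances are built from matrices $\mK=\Id+\gamma\mW\mW^T$, where $\mW$
has rows $\vw_j^T$ and $\gamma\|\mW\|^2\le1$. Put $x_j:=1/(1+\pi_j)$,
$\mD:=\diag\vx$, $\mS:=\Id+\gamma\mW^T\mD\mW$ and $\mG:=\mS^{-1}$. Then
$\Id\preceq\mS\preceq2\Id$, and the Woodbury formula gives
\begin{equation}\label{eq:wood}
  z_j=x_j-\gamma x_j^2\,\vw_j^T\mG\vw_j,\qquad
  \log|\mA|=\log|\mS|-\sum\nolimits_j\log x_j .
\end{equation}
Marking values at the fixed point by a star, we obtain
\begin{equation}\label{eq:gamma}
  \gamma\,\vw_j^T\mG^*\vw_j=\Gamma(x_j^*),\qquad
  \Gamma(x):=\bigl(x-\zeta(1/x-1)\bigr)/x^2 .
\end{equation}
We extend $\Gamma$ by constants to a Lipschitz function on $\R$.

\section{Counting Variance Computations}\label{sec:model}

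Fix a precision of $p\ge1$ bits, and let $\delta=2^{-p}$. An algorithm knows $n$
and learns about $\mK$ through two primitives.
\begin{itemize}
\item $\VAR(\vpi)$, for any $\vpi\succeq\bm{0}$, returns the $n$ variances
  $\vz(\vpi)$ and $n^{-1}\log|\mA(\vpi)|$, each to within $\delta$.
\item $\MVM(\vv)$, for any unit vector $\vv$, returns $\mK\vv$ to within
  Euclidean distance $\delta/\sqrt n$.
\end{itemize}
A {\em $(k,N)$-algorithm} makes at most $k$ calls to $\VAR$ and $N$ calls to
$\MVM$, adaptively and in any order, and outputs $\hat\vpi$. Its decisions are
arbitrary measurable functions of the answers and, if it is randomized, of its
coins. It {\em has error $\eps$} if $\|\hat\vpi-\vpi^*\|_\infty\le\eps$ with
probability at least $2/3$, for every $\mK\in\cK_n$ and every way of answering
within the stated tolerances.

This model contains the operations used in \cite{SN11}. The penalized least
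squares problems of their inner loop are solved by MVMs, and their descent test
uses $\log|\mA|$. It also contains conjugate gradients with arbitrary right hand
sides, Lanczos variance approximations, and quasi-Newton schemes for the outer
loop.

Each primitive has been studied on its own. Variances can be estimated from
linear systems with random right hand sides \cite{BKS07,DM22}, and Papandreou
and Yuille \cite{PY11} ran EP on such estimates. Their error decays like the
inverse square root of the number of samples. Lower bounds on MVMs are known for
linear systems and related tasks \cite{BHSW20,DEM26}, but these give no access
to the diagonal of an inverse. On the other side, $\VAR$ is a close relative of
the leverage score oracle. For John ellipsoids in dimension $d$ with a
nondegenerate optimum, Li et al.\ \cite{Li26} show that
$O(d^2\log\log(1/\eps))$ exact calls suffice after an instance-dependent set-up,
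and they list lower bounds as open. The lower bound of \cite{PJC26} for Gaussian
variational inference concerns pointwise evaluations of the potential.

The combination causes a specific difficulty. An MVM is a linear measurement of
$\mK$, and the usual lower bounds exploit that a Gaussian matrix remains
Gaussian on the subspace not yet probed. A single call to $\VAR$ returns $n$
nonlinear functions of the whole matrix and destroys this property. Simply
counting bits does not help either, since the two primitives return about the
same number of them.

\section{Limits to Speeding up Expectation Propagation}\label{sec:main}

\subsection{Deterministic Algorithms}

\begin{theo}\label{th:det}
There is a constant $C$ such that, if $n\ge(N+1)2^{C(k+1)p}$, no deterministic
$(k,N)$-algorithm has error $2^{-C(k+1)}$. This holds even if MVMs are exact.
\end{theo}

For fixed $k$ and $p$, the number of MVMs may be a constant fraction of $n$. The
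hard instance is a path whose links are pairs of sites, with rows
$\ve_{l-1}+\ve_l$ and $\ve_{l-1}-\ve_l$. If a query treats the two sites of a
link alike, their off-diagonal contributions to $\mS$ cancel, and the variances
do not see past that link. At the EP fixed point, however, the influence of the
end of the path decays by at most a constant factor per link. An adversary in
the sense of \cite{NY83} hides the links among many identical sites, so that
each variance computation uncovers only one. To neutralize MVMs, it replaces
each site by a large group of sites and gives up one direction per group for
each product.

\subsection{Randomized Algorithms}

Random probes cannot be evaded in this way, so a different instance is needed.

\begin{theo}\label{th:rand}
There is a constant $C$ such that, if $M\ge\max\{2,k,N,p,\log_2n\}$ and
$n\ge M^C$, no randomized $(k,N)$-algorithm has error $M^{-C(k+1)}$.
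\end{theo}

Here $\mW$ is a tall Gaussian matrix, and we divide its rows between two
parties. By (\ref{eq:wood}), they can carry out a variance computation with four
long messages. An MVM takes only short messages and messages that are linear in
each row. We show that a long message, together with all MVMs up to the next
one, improves the accuracy to which $\mG^*$ is known by at most a polynomial
factor.

The reason is (\ref{eq:gamma}). Accurate knowledge of $\mG^*$, with a third of
the columns of $\mW$, lets one predict all the quadratic forms
$\vw_j^T\mG^*\vw_j$. When one party sends a long message, many values of $\mG^*$
are still possible, because the other party's rows are unknown. The message
cannot carry the forms for all these values, and a few linear measurements of a
Gaussian row cannot supply them later.

The induction over messages is modelled on pointer chasing \cite{NW93}, and
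related round bounds for restricted distributed optimization methods appear in
\cite{AS15}. Disposing of advice by solving many instances at once is a device
from complexity theory \cite{Aar05}.

\subsection{A Matching Algorithm}

A polynomial gain per variance computation can be achieved.
Algorithm~\ref{alg:main} uses the last computed variances as a control variate.
Its inner loop applies the diagonal estimator of \cite{BKS07} to the {\em
change} in $\mA^{-1}$, so that the sampling error shrinks with the distance
moved. Both ingredients are known: estimating differences is the idea behind
dynamic trace estimation \cite{DM21}, and the epochs are those of stochastic
variance reduction \cite{JZ13}.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Start from any $\vpi\in\cB$. Set $\vz^\circ=\bm{0}$,
  $\bm{\Sigma}^\circ=\bm{0}$.
\FOR{epoch $=0,\dots,k$}
  \IF{epoch $>0$}
    \STATE $\vz^\circ\leftarrow$ variances from $\VAR(\vpi)$. Let
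      $\bm{\Sigma}^\circ$ stand for $\mA(\vpi)^{-1}$ at this $\vpi$.
  \ENDIF
  \FOR{$J$ steps}
    \STATE Draw $\bm{\omega}_1,\dots,\bm{\omega}_{n_s}\in\{\pm1\}^n$ uniformly
      and independently.
    \STATE $\tilde\vz\leftarrow\vz^\circ+n_s^{-1}\sum_l\bm{\omega}_l\circ
      (\mA(\vpi)^{-1}\bm{\omega}_l-\bm{\Sigma}^\circ\bm{\omega}_l)$.
    \STATE For all $j$: clip $\tilde z_j$ to $[1/(\pi_j+2),1/(\pi_j+1)]$, then
      $\pi_j\leftarrow f(1/\tilde z_j-\pi_j)$.
  \ENDFOR
\ENDFOR
\end{algorithmic}
\caption{\label{alg:main} Double loop EP with control variates. Inverses are
applied by solving linear systems, and $\circ$ is the componentwise product.}
\end{algorithm}

\begin{theo}\label{th:alg}
There is a constant $C$ with the following property. Let $k\ge0$,
$0<\eps\le1/2$ and $\delta\le\eps/C$. For suitable $J$ and $n_s$,
Algorithm~\ref{alg:main} has error $\eps$ on $\cK_n$, using at most $k$ variance
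computations and $C\eps^{-2/(k+1)}\log^3(n/\eps)$ MVMs.
\end{theo}

Let $k_{\rm det}$ and $k_{\rm rand}$ be the smallest $k$ for which a
deterministic, respectively randomized, $(k,N)$-algorithm has error $\eps$ on
$\cK_n$.

\begin{coro}\label{cor:main}
There is a constant $C$ such that, for $0<\eps\le1/2$ and $p\ge\log_2(C/\eps)$:
\begin{enumerate}
\item If $n\ge(N+1)\eps^{-p}$, then $k_{\rm det}+1=\Theta(\log(1/\eps))$.
\item If $N\ge\max\{p,\,C\log^4(n/\eps)\}$ and $n\ge N^C$, then
  $k_{\rm rand}+1=\Theta\bigl(1+\log(1/\eps)/\log N\bigr)$.
\end{enumerate}
\end{coro}
\begin{proof}
Parallel EP, with variances clipped as in Algorithm~\ref{alg:main}, has error
$\frac32(\frac38)^k+O(\delta)$. If $C'$ is the constant of
Theorem~\ref{th:det}, that theorem excludes $k+1\le\log_2(1/\eps)/C'$. For the
second part, Theorem~\ref{th:alg} with
$k+1=\lceil8\log(1/\eps)/\log N\rceil$ uses at most $N^{1/4}N^{3/4}$ MVMs. In
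particular $k_{\rm rand}\le N$, so Theorem~\ref{th:rand} applies with $M=N$.
\end{proof}

\section{Discussion}\label{sec:discuss}

We have determined, up to constant factors and in high dimension, how many
variance computations an inner loop of MVMs can save on the models
(\ref{eq:post}). The optimistic iteration of \cite{SN11} is already optimal
among deterministic methods in this sense, and so is parallel EP. A randomized
inner loop saves a factor of order $\log N$ and no more. For example, in the
regime of Theorem~\ref{th:rand}, a constant number of variance computations
requires $\max\{N,p,\log n\}\ge\eps^{-\Omega(1)}$. These limits hold although
the posterior is log-concave, the fixed point is unique, and the plain EP update
is a contraction.

The results have several restrictions. They are worst-case statements about
black-box access, so they are consistent with the savings measured in
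\cite{SN11} and do not bind methods that exploit a known sparsity pattern. Both
lower bounds use the adversary's freedom to choose the rounding errors.
Theorem~\ref{th:rand} allows as many as $N$ correct bits at no cost, but neither
theorem covers exact real-valued variance computations. The dimensions required
are very large, and we have not tried to reduce the constants.

Two questions remain open. Up to logarithms, Algorithm~\ref{alg:main} gains a
factor $N^{1/2}$ per variance computation, while Theorem~\ref{th:rand} only
excludes $N^C$ for a large $C$. We expect $1/2$ to be the true exponent. It
would also be useful to know how the count grows with the condition number of
$\mK$, which is large in image reconstruction.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{th:det}}

We first discretize the queries. Write $\mA=\mD^{-1}+\bm{H}$, where
$\bm{H}=\mK-\Id$. Then
$d(\mA^{-1})=\mA^{-1}\mD^{-1}(d\mD)\mD^{-1}\mA^{-1}$, and
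$\|\mD^{-1}\mA^{-1}\|=\|\Id-\bm{H}\mA^{-1}\|\le2$. So $\vz$ is a $4$-Lipschitz
function of $\vx$ in the maximum norm. Moreover,
$\log|\mA|+\sum_j\log x_j=\log|\Id+\bm{H}^{1/2}\mD\bm{H}^{1/2}|$ has partial
derivatives in $[0,1]$. Let $q=2^{p+2}$. An admissible answer to $\VAR$ can
therefore be computed from the exact answer at the point where each $x_j$ is
rounded up to a multiple of $1/q$. From now on, all answers are exact, and the
entries of each $\VAR$ query take at most $q$ distinct values.

\begin{lemma}\label{lem:path}
Let $n_0=8(2q)^k+1$. An adversary can answer $k$ such $\VAR$ queries so that two
matrices in $\cK_{n_0}$ are consistent with all answers, and their fixed points
are $2^{-O(k+1)}$ apart in the maximum norm.
\end{lemma}
\begin{proof}
Let $L=k+1$ and $\gamma=1/4$. Each site receives one of three roles, which
determines its row of $\mW$. For $l=1,\dots,L$, {\em link} $l$ consists of two
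sites with rows $\ve_{l-1}\pm\ve_l$. The {\em cap} is one site with row
$\sqrt2\ve_L$. All other sites form {\em spare pairs}. Both rows of a spare pair
equal $\sqrt2\ve$, for a coordinate vector $\ve$ used by this pair only. The
matrix $\mW^T\mW$ is diagonal with entries at most $4$, so $\mK\in\cK_{n_0}$.

The adversary keeps a pool of sites without a role. The pool has odd size and
initially contains all sites. At query $t$, the adversary picks an odd subset of
the pool, of size at least $|\text{pool}|/q-1$, on which $x_j$ has a common
value $x$. The rest of the pool becomes spare pairs. Two sites of the subset
become link $t$, and its other sites form the new pool. By induction, this pool
has at least $8(2q)^{k-t}$ sites.

All ways of giving the remaining roles to the new pool lead to the same answer
to query $t$. Indeed, $S_{l-1,l}=0$ for $l\ge t$, since both sites of link $l$
have the value $x$. The coordinates $t,\dots,L$ and those of future spare pairs
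therefore give $1\times1$ blocks of $\mS$, each equal to $1+x$. The rest of
$\mS$ depends only on sites that have a role. Every pool site has
$\vw_j^T\mG\vw_j=2/(1+x)$, and (\ref{eq:wood}) determines the answer. After $k$
queries, every way of completing the roles is thus consistent with all answers.

Consider the fixed point of one completion. Exchanging the two sites of link $l$
has the same effect on $\mW$ as negating the coordinates $l,\dots,L$ and the
rows of all later links and the cap. Such sign changes do not affect
$\vz(\cdot)$. By uniqueness, both sites of link $l$ have the same fixed point
value of $x_j$, which we call $a_l$. Let $a_{L+1}$ be the value at the cap, and
put $a_0=0$. Likewise, all spare sites have the same value
$\bar a\ge1/(1+f(2))$. Now $\mS^*$ is diagonal, and (\ref{eq:gamma}) becomes
\[
  4\Gamma(a_l)=\frac1{S^*_{l-1,l-1}}+\frac1{S^*_{ll}}\quad(1\le l\le L),\qquad
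  S^*_{ll}=1+\frac{a_l+a_{l+1}}2,\qquad
  4\Gamma(\bar a)=\frac2{1+\bar a}.
\]
Subtract the last equation from the first. Since $\Gamma$ is Lipschitz and all
denominators lie in $[1,2]$, there is a constant $C_1\ge1$ with
$|a_{l-1}-\bar a|\le C_1\max\{|a_l-\bar a|,|a_{l+1}-\bar a|\}$. As $a_0=0$, one
of $a_L$, $a_{L+1}$ differs from $\bar a$ by at least $\bar aC_1^{-L}$. The
corresponding site belongs to the final pool, so it is a spare site in another
completion. Differences in $\pi_j$ are at least as large as differences in
$x_j$.
\end{proof}

We now admit MVMs. Suppose that a deterministic $(k,N)$-algorithm has error
$\eps=2^{-C_2(k+1)}$, for a large constant $C_2$. By clipping and rounding, we
may assume that its output lies in $\cB$, takes at most
$q'=\lceil2/\eps\rceil$ values, and has error $2\eps$. Form $n_0$ groups of
$\nu=q^kq'\lceil(N+1)/\eps\rceil$ sites each. This is possible because
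$n_0\nu\le(N+1)2^{O((k+1)p)}$. On all further sites, $\mK$ is the identity.

The adversary runs the strategy of Lemma~\ref{lem:path} on the side. For each
group $j$, it keeps a subset $P_j$ of the group and a subspace
$U_j\subseteq\R^{P_j}$. Initially these are the whole group and the whole space.
All $P_j$ have the same size, and $\dim U_j=|P_j|-N'$, where $N'$ counts the
MVMs so far. With $U=\bigoplus_jU_j$, the matrix $\mK$ is already defined as an
operator on $U^\perp$, and is still undefined on $U$.

To {\em shrink} to subspaces $U_j'\subseteq U_j$ of a common dimension, choose
orthonormal bases of the complements $V_j=U_j\ominus U_j'$. These identify
$\bigoplus_jV_j$ with $\R^{n_0}\otimes\R^{\dim V_1}$. Define $\mK$ on this piece
as $\mK_0\otimes\Id$, where $\mK_0\in\cK_{n_0}$ is any matrix consistent with
the side game so far. A final shrink to $U=\{\bm{0}\}$ produces a matrix in
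$\cK_n$. Queries are handled as follows.

On $\MVM(\vv)$, shrink each $U_j$ by one dimension to a subspace orthogonal to
$\vv$. Then $\vv\in U^\perp$, and $\mK\vv$ is determined.

On $\VAR(\vpi)$, replace each $P_j$ by a subset of size $|P_j|/q$ on which
$\vpi$ has a constant value $\bar\pi_j$. The intersection of $U_j$ with the new
$\R^{P_j}$ has dimension at least $|P_j|-N'$. Shrink to a subspace of it of
exactly this dimension, and then submit $\bar\vpi$ to the side game. Both $U$
and $U^\perp$ are now invariant under $\diag\vpi$, and hence under $\mA(\vpi)$.
On each piece removed from $U$ later, $\mA(\vpi)$ acts as
$(\mK_0+\diag\bar\vpi)\otimes\Id$, for some $\mK_0$ consistent with the side
answer. Let $\bar z_j$ be the variances in that answer, and let $\mPi$ project
onto $U$. Summing over the pieces gives, for a site $i$ of group $j$,
\begin{equation}\label{eq:split}
  z_i(\vpi)=\bar z_j\|\mPi\ve_i\|^2+
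  \ve_i^T(\Id-\mPi)\bigl(\mA(\vpi)|_{U^\perp}\bigr)^{-1}(\Id-\mPi)\ve_i .
\end{equation}
Similarly, $\log|\mA|$ is the log determinant on $U^\perp$ plus $\dim U_1$ times
the log determinant in the side answer. Neither quantity depends on later
choices, so the adversary can return them.

When the algorithm outputs $\hat\vpi$, shrink in the same way, with $q'$ in
place of $q$, so that $\hat\vpi$ equals some $\bar\pi_j$ on $P_j$. Do not submit
$\bar\vpi$ to the side game. Complete $\mK$ using any consistent $\mK_0$. Then
(\ref{eq:split}) holds at $\hat\vpi$, with
$\bar\vz=\diag(\mK_0+\diag\bar\vpi)^{-1}$. Since
$\sum_{i\in P_j}\|\mPi\ve_i\|^2=\dim U_j\ge(1-\eps)|P_j|$, some $i\in P_j$ has
$\|\mPi\ve_i\|^2\ge1-\eps$. For this site, $|z_i(\hat\vpi)-\bar z_j|\le\eps$.
Applying (\ref{eq:resid}) to $\mK$ shows that
$|\bar z_j-\zeta(\bar\pi_j)|=O(\eps)$ for all $j$. Applying it to $\mK_0$ then
gives $\|\bar\vpi-\vpi^*(\mK_0)\|_\infty=O(\eps)$. This holds for both matrices
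of Lemma~\ref{lem:path}, with the same $\bar\vpi$, which is impossible if $C_2$
is large. \qed

\subsection*{Proof of Theorem~\ref{th:rand}}

We need an anticoncentration bound for several quadratic forms at once.

\begin{lemma}\label{lem:ball}
Let $\bm{Q}_1,\dots,\bm{Q}_s$ be symmetric matrices with
$\sigma_{4s}(\sum_i\theta_i\bm{Q}_i)\ge\eta\|\vth\|_\infty$ for all
$\vth\in\R^s$, where $\eta>0$. If $\ell_1,\dots,\ell_s$ are affine functions and
$\bm{\xi}\sim N(\bm{0},\Id)$, then
\[
  \Pr\bigl\{|\bm{\xi}^T\bm{Q}_i\bm{\xi}+\ell_i(\bm{\xi})|\le\tau
  \text{ for all }i\bigr\}\le(\tau/2\eta)^s .
\]
\end{lemma}
\begin{proof}
For a standard normal $g$ and real $\lambda,\beta$, we have
$|\Ex\,e^{\mathrm{i}(\lambda g^2+\beta g)}|\le(1+4\lambda^2)^{-1/4}$.
Diagonalizing $\sum_i\theta_i\bm{Q}_i$, we see that the joint characteristic
function of the $s$ variables is bounded in modulus by
$(1+4\eta^2\|\vth\|_\infty^2)^{-s}\le\prod_i(1+4\eta^2\theta_i^2)^{-1}$. By
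Fourier inversion, they have a joint density bounded by $(4\eta)^{-s}$. The cube
has volume $(2\tau)^s$.
\end{proof}

\paragraph{The instance.}
We may replace $M$ by a larger number bounded by a fixed power of $M$. So assume
that $M$ is an even integer, exceeds a large constant, and satisfies
$M\ge(k+1)^2$. Set
\[
  d=M^7,\quad m=6d,\quad R=d^2/2,\quad\gamma=M^{-45},\quad
  s=M^3,\quad r=M^5,\quad\eps_t=M^{-141(t+1)} .
\]
Note that $\eps_t\ge2^{-M}$ for $t\le4k+3$. Let $\mW_1,\mW_2\in\R^{R\times m}$
be independent standard Gaussian matrices, each conditioned on
$\|\mW_i\|_F^2\le2Rm$. By Markov's inequality, the conditioning at most doubles
the density of each. Stack them to form $\mW$, so that $\|\mW\|_F^2\le M^{22}$.
Let $\mK=\Id+\gamma\mW\mW^T$ on the first $d^2$ sites, and let $\mK$ be the
identity on the others. Answers for the other sites are known in advance, and we
ignore them.

Split the $m$ columns into sets $J_1,J_2,J_3$ of size $2d$. Write $\mG[a]$ for
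the principal submatrix of $\mG$ on the complement of $J_a$. Every entry of
$\mG$ occurs in some $\mG[a]$. Let $\bm{\Phi}_{aj}\in\R^{d\times d}$ be the
outer product of the first $d$ and the last $d$ entries of $\vw_j$ within $J_a$.
Then $\gamma\sum_jx_j\bm{\Phi}_{aj}$ is an off-diagonal block of $\mS$. Call
$\mW$ {\em readable} if
\begin{equation}\label{eq:read}
  \Bigl\|\sum\nolimits_j\theta_j\bm{\Phi}_{aj}\Bigr\|_F\ge d^{-6}\|\vth\|_\infty
  \qquad\text{for all }\vth\in\R^{d^2}\text{ and }a=1,2,3 .
\end{equation}
This fails with probability at most $M^{-2}$. To see it, drop the conditioning,
at the price of a factor $4$. Given the $d^2-1$ matrices $\bm{\Phi}_{al}$ with
$l\ne j$, choose a matrix of unit Frobenius norm orthogonal to all of them. Its
top singular value is at least $d^{-1/2}$. Its inner product with
$\bm{\Phi}_{aj}$ therefore dominates $d^{-1/2}|gg'|$ in absolute value, for
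independent standard normals $g,g'$. This is below $d^{-6}$ with probability at
most $2d^{-11/4}$. A union bound over $a$ and $j$ gives
$24d^{-3/4}\le M^{-2}$.

\paragraph{The protocol.}
Party $i\in\{1,2\}$ holds $\mW_i$. The parties answer the queries by public
messages, in which all numbers are rounded to multiples of $2^{-2M}$.
\begin{itemize}
\item On $\MVM(\vv)$, with $\vv=(\vv_1,\vv_2)$, each party sends the {\em short}
  message $\mW_i^T\vv_i$. Let $\bm{g}$ be the sum of these two messages. Each
  party then sends the {\em linear} message $\mW_i\bm{g}$.
\item On $\VAR(\vpi)$, parties 1 and 2 in turn send
  $\sum_jx_j\vw_j\vw_j^T$, summed over their own rows. This yields an
  approximation $\tilde\mG$ of $\mG$. Parties 1 and 2 then send
  $\vw_j^T\tilde\mG\vw_j$ for each of their rows. These are four {\em long}
  messages.
\end{itemize}
Answers are computed from the messages, using (\ref{eq:wood}) for $\VAR$. Their
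errors are at most $M^{O(1)}2^{-2M}\le\delta/\sqrt n$, so they are admissible.
Each number takes at most $3M$ bits. Since $m^2=72R$, the whole transcript has
$O(M^2R)$ bits.

Suppose that some $(k,N)$-algorithm has error $\eps_{4k+3}/2$. Fix its coins so
that it succeeds with probability at least $2/3$ over $\mW$. We may assume that
it calls $\VAR$ exactly $k$ times and that $\hat\vpi\in\cB$. Append the call
$\VAR(\hat\vpi)$. The senders of long messages alternate. Let $T_t$ be the
transcript just before the $t$-th long message. We regard the protocol as
starting with an empty $0$-th long message from party 2, so that $T_0$ is empty.

A {\em list} is a sequence of at most $2^R$ symmetric $m\times m$ matrices. It
{\em $\eps$-covers} $\mG$ if one of its members is within $\eps$ of $\mG$ in
every entry. Let $\alpha_t$ be the supremum of the probability that a list
$\eps_t$-covers $\mG^*$, over all lists that are functions of $T_t$ and of the
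matrix held by the sender of the $t$-th long message. We will show that
\begin{equation}\label{eq:ind}
  \alpha_0\le1/M,\qquad\alpha_{t+1}\le\alpha_t+1/M\quad(0\le t\le4k+2).
\end{equation}
This proves the theorem. Indeed, $T_{4k+3}$ determines the matrix $\tilde\mG$ of
the appended call, and
$\|\mG(\hat\vpi)-\mG^*\|\le\|\hat\vpi-\vpi^*\|_\infty$. The list with the single
member $\tilde\mG$ shows that $\alpha_{4k+3}\ge2/3$. But (\ref{eq:ind}) gives
$\alpha_{4k+3}\le4(k+1)/M\le4/\sqrt M$.

\paragraph{The base case.}
Let $x_0=1/(1+f(1))$. By (\ref{eq:cav}),
$|x_j^*-x_0|\le\frac32\gamma\|\vw_j\|^2$, so
$\|\mW^T\mD^*\mW-x_0\mW^T\mW\|\le\frac32\gamma M^{44}=O(1/M)$. If $\hat\mG$ is
entrywise within $\eps\le\eps_0$ of $\mG^*\succeq\Id/2$, then
$\hat\mG\succeq\Id/4$ and
\begin{equation}\label{eq:inv}
  \|\hat\mG^{-1}-\mS^*\|_F\le8m\eps .
\end{equation}
A list depending on $\mW_2$ thus gives $2^R$ candidates for $\mW_1^T\mW_1$. If
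the list $\eps_0$-covers $\mG^*$, one candidate has entrywise error $O(1/M)$.
Take $R/2$ entries from an off-diagonal $d\times d$ block of $\mW_1^T\mW_1$.
They are quadratic forms in $\mW_1$. Their combination with coefficients $\vth$
has, for each of the $R$ rows, two eigenvalues of modulus at least
$\|\vth\|_\infty/2$. Lemma~\ref{lem:ball} gives
$\alpha_0\le2\cdot2^R\cdot O(1/M)^{R/2}\le1/M$.

\paragraph{The inductive step.}
Call the sender of the $t$-th long message Bob, and his matrix $\mV$. Call the
other party Alice, and her matrix $\mY$. Let $T'$ be $T_t$ followed by Bob's
long message. It is a function of $T_t$ and $\mV$. Only MVMs occur between $T'$
and $T_{t+1}$. Suppose, for a contradiction, that a list
$\mathcal{L}(T_{t+1},\mY)$ $\eps_{t+1}$-covers $\mG^*$ with probability greater
than $\alpha_t+1/M$.

\medskip\noindent{\em Step 1: resampling Alice.}
Each message depends only on earlier messages and on the sender's matrix. Each
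value of $T'$ therefore corresponds to a product set of pairs $(\mY,\mV)$, and
$\mY$, $\mV$ are independent given $T'$. Draw $\mY_1,\dots,\mY_r$ from the law
of $\mY$ given $T'$, where $\mY_i$ is a function of $T'$ and of its own
independent random seed. Each pair $(\mY_i,\mV)$ has the law of $(\mY,\mV)$ and
produces the same $T'$. We call it {\em run} $i$, and denote its matrix $\mG^*$
by $\mG_i$. Run $i$ is {\em $a$-rigid} if
\[
  \sigma_r\Bigl(\mG_i[a]+\sum\nolimits_{l\ne i}\theta_l\mG_l[a]\Bigr)\ge\eps_t/2
  \qquad\text{whenever all }|\theta_l|\le1 .
\]

We claim that run $i$ is rigid for no $a$ with probability at most $\alpha_t$.
If it is not $a$-rigid, then $\mG_i[a]$ is within $\eps_t/2$ in spectral norm of
a matrix $\bm{L}_1\bm{L}_2^T-\sum_{l\ne i}\theta_l\mG_l[a]$, with
$|\theta_l|\le1$ and $\bm{L}_1,\bm{L}_2\in[-r,r]^{4d\times r}$. Round these
$O(dr)$ parameters to multiples of $2^{-2M}$, which adds an error below
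$\eps_t/2$. Doing so for all three values of $a$ leaves
$2^{O(Mdr)}=2^{O(M^{13})}\le2^R$ candidates for $\mG_i$, which we symmetrize.
They form a list that $\eps_t$-covers $\mG_i$ and depends only on the $\mG_l$
with $l\ne i$. Once the seeds of the other runs are fixed, this list is a
function of $T_t$ and $\mV$. Those seeds are independent of $(\mY_i,\mV)$, so
the claim follows from the definition of $\alpha_t$.

Call run $i$ {\em $a$-good} if it is $a$-rigid, its matrix $\mW$ is readable,
and its own list $\mathcal{L}$ $\eps_{t+1}$-covers $\mG_i$. Each run is good for
some $a$ with probability at least $1/M-1/M^2\ge1/(2M)$. So with probability at
least $1/(4M)$, at least $r/(4M)\ge3s$ runs are good. Hence the event
\[
  \mathcal{E}=\{\text{for some $a$, there is a set $I$ of $s$ runs that are all
  $a$-good}\}
\]
has probability at least $1/(4M)$.

\medskip\noindent{\em Step 2: replaying from a certificate.}
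Fix all seeds. A {\em certificate} specifies a possible value of $T'$, an index
$a$, and a set $I$ of $s$ runs. For each $i\in I$, it also specifies Bob's short
messages between $T'$ and $T_{t+1}$, and a position in a list. Its length is
\[
  O(M^2R)+O(r)+3sNmM+sR\le2sR\text{ bits}.
\]
For a fixed certificate, consider the following procedure, which accesses $\mV$
only through products $\mV\bm{g}$. It reads the columns $J_a$ of $\mV$. For each
$i\in I$, it computes $\mY_i$ from $T'$ and the seed, and continues the protocol
from $T'$ to $T_{t+1}$. Bob's short messages are taken from the certificate, and
his linear messages are computed from at most $N$ products $\mV\bm{g}$. The
procedure then takes the member $\hat\mG_i$ of $\mathcal{L}(T_{t+1},\mY_i)$ at
the specified position. It knows all $\bm{\Phi}_{aj}$ of run $i$, so it can
solve for $\hat\vx$ by equating $\gamma\sum_j\hat x_j\bm{\Phi}_{aj}$ with the
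corresponding block of $\hat\mG_i^{-1}$. Finally, it sets
$h_{ij}=\Gamma(\hat x_j)/\gamma$ for each of Bob's rows $j$. If any of these
operations is undefined, it gives up.

Let $\mPi$ project onto the orthogonal complement of the coordinates $J_a$ and
of all vectors $\bm{g}$ that were used. Say that the certificate {\em succeeds}
if the procedure does not give up and
\begin{align}
  \sigma_{4s}\Bigl(\sum\nolimits_{i\in I}\theta_i\mPi\hat\mG_i\mPi\Bigr)
  &\ge\tfrac14\eps_t\|\vth\|_\infty&&\text{for all }\vth\in\R^I,\label{eq:s1}\\
  |\vw_j^T\hat\mG_i\vw_j-h_{ij}|&\le\eps_t/M
  &&\text{for all $i\in I$ and all rows $j$ of }\mV.\label{eq:s2}
\end{align}

On $\mathcal{E}$, take the certificate that records the true $T'$, the good
runs, their true short messages, and the positions of the covering matrices. We
check that it succeeds. The replay is faithful, so $\hat\mG_i$ is entrywise
within $\eps_{t+1}$ of $\mG_i$.

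Rigidity of the run with the largest $|\theta_i|$ gives
$\sigma_r(\sum_{i\in I}\theta_i\mG_i[a])\ge\frac12\eps_t\|\vth\|_\infty$.
Replacing $\mG_i$ by $\hat\mG_i$ changes this by at most
$sm\eps_{t+1}\|\vth\|_\infty\le\frac14\eps_t\|\vth\|_\infty$. The range of
$\mPi$ has codimension at most $sN$ in the space of coordinates outside $J_a$,
so compressing to it is a perturbation of rank at most $2sN$. As $r-2sN\ge4s$,
we obtain (\ref{eq:s1}).

By (\ref{eq:inv}) and (\ref{eq:read}), the vector $\hat\vx$ of run $i$ is well
defined, and $\|\hat\vx-\vx^*\|_\infty\le8md^6\eps_{t+1}/\gamma$. The fixed
point equation (\ref{eq:gamma}) now gives
\[
  |\vw_j^T\mG_i\vw_j-h_{ij}|=O(md^6\gamma^{-2}\eps_{t+1})=O(M^{139}\eps_{t+1}).
\]
Also $|\vw_j^T(\hat\mG_i-\mG_i)\vw_j|\le mM^{22}\eps_{t+1}$. The sum is at most
$M^{140}\eps_{t+1}=\eps_t/M$, which is (\ref{eq:s2}).

\medskip\noindent{\em Step 3: certificates rarely succeed.}
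For fixed seeds and a fixed certificate, success depends on $\mV$ alone. Let
$\mV$ be an unconditioned standard Gaussian matrix, at the price of a factor
$2$. Each product reveals the action of $\mV$ on at most one new direction,
which is determined by earlier observations. By induction and rotation
invariance, given everything the procedure has seen, the rows of $\mV$ have the
law of $\bar\vw_j+\mPi\bm{\xi}_j$. Here the $\bar\vw_j$ are known, and the
$\bm{\xi}_j$ are independent standard Gaussian vectors.

The observations determine $\mPi$, the $\hat\mG_i$, the $h_{ij}$, and whether
(\ref{eq:s1}) holds. If it does, Lemma~\ref{lem:ball} with $\eta=\eps_t/4$ and
$\tau=\eps_t/M$ shows that each row satisfies (\ref{eq:s2}) with probability at
most $(2/M)^s$. The $R$ rows are independent. A union bound over certificates,
followed by averaging over the seeds, gives
\[
  \Pr\mathcal{E}\le2\cdot2^{2sR}(2/M)^{sR}=2(8/M)^{sR}<1/(4M).
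\]
This contradicts Step 1 and establishes (\ref{eq:ind}). \qed

\subsection*{Proof of Theorem~\ref{th:alg}}

We may assume that $\delta=\eps/C$. We may also assume that
$k+1\le\lceil\log_2(1/\eps)\rceil$, since $\eps^{-2/(k+1)}\le4$ at this value
and further variance computations need not be used. Let $L$ be a Lipschitz
constant of the clipped update as a function of $\tilde z_j$, uniform over
$\vpi\in\cB$. By (\ref{eq:cav}), the update returns $F(\vpi)$ if
$\tilde\vz=\vz(\vpi)$, and it always returns a point of $\cB$. Set
\[
  \rho=\tfrac13\eps^{1/(k+1)},\qquad\beta=\frac{\rho}{4L},\qquad
  J=\lceil\log_2(2/\rho)\rceil,\qquad
  n_s=\bigl\lceil2\beta^{-2}\log(6n(k+1)J)\bigr\rceil .
\]

To solve $\mA(\vpi)\vu=\bm{\omega}$, start from $\vu=\bm{0}$ and iterate
$\vu\leftarrow(\diag\vpi+\frac32\Id)^{-1}(\bm{\omega}-(\mK-\frac32\Id)\vu)$.
This map contracts by $1/3$. The iterates have norm at most $2\sqrt n$, so an
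inexact MVM adds at most $4\delta/3$ per iteration. After $O(\log(n/\eps))$
MVMs, the Euclidean error is at most $3\delta$. Inexact answers and solves thus
change $\tilde z_j$ by at most $7\delta$.

Let $\bm{E}=\mA(\vpi)^{-1}-\bm{\Sigma}^\circ$. Apart from these errors,
\[
  \tilde z_j-z_j(\vpi)=n_s^{-1}\sum\nolimits_l\sum\nolimits_{i\ne j}
  E_{ji}\,\omega_{lj}\,\omega_{li}.
\]
Given the past, this is a sum of independent signs whose squared coefficients
add up to at most $\|\bm{E}\|^2/n_s$. By Hoeffding's inequality, it exceeds
$\beta\|\bm{E}\|$ in absolute value with probability at most
$2e^{-n_s\beta^2/2}$. With probability at least $2/3$, this happens for no site
and in no step.

Assume so. Let $\Delta=\|\vpi-\vpi^*\|_\infty$, and let $\Delta^\circ$ be an
upper bound on its value at the start of the epoch, with $\Delta^\circ=3/2$ in
epoch $0$. Then $\|\bm{E}\|\le\Delta+\Delta^\circ$ in every epoch. After one
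step, the error is at most
\[
  \tfrac38\Delta+L\beta(\Delta+\Delta^\circ)+7L\delta
  \le\tfrac12\Delta+\tfrac14\rho\Delta^\circ+7L\delta .
\]
After $J$ steps, it is at most $\rho\Delta^\circ+14L\delta$. After $k+1$ epochs,
it is at most $\frac32\rho^{k+1}+21L\delta\le\eps$. There are
$(k+1)J=O(\log(1/\eps))$ steps, each with at most
$2n_s=O(\eps^{-2/(k+1)}\log(n/\eps))$ linear systems. This gives the stated
number of MVMs. \qed

\end{document}
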